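\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\detp}{\operatorname{det}_{+}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Min}{Min}

\title{One Row Is Enough:\\ Counting Local Minima in the Spiked Matrix-Tensor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Sarao Mannelli, Krzakala, Urbani and Zdeborov\'a for the annealed complexity of local minima in the spiked matrix-tensor model. The Kac-Rice formula reduces the count to the expected determinant of a spiked GOE matrix on the event that it is positive definite. Earlier proofs evaluate this quantity through spherical integrals and large deviation principles for extreme eigenvalues. We instead remove the row that carries the spike and compute the Laplace transform of the Schur complement, which is a Gaussian integral. The only asymptotic result on random matrices that we use is Wigner's semicircle law. The proof covers every correlation and every pair of energies, including those at the threshold.
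\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

How many local minima does a random high-dimensional loss have, and where are they? In an inference problem the answer indicates whether a descent algorithm can be trapped far from the signal. For Gaussian losses the Kac-Rice formula turns the expected number of minima into a random matrix average \cite{F04,ABC13}. For the spiked matrix-tensor model the exponential growth rate of this number, called the annealed complexity, is the content of Theorem~1 of \cite{SKUZ19}. That theorem is used there to locate the trivialization of the landscape.

Its proof identifies the Hessian as a shifted GOE matrix with a rank-one perturbation, and then appeals to the analysis of the spiked tensor model by Ben Arous, Mei, Montanari and Nica \cite{BMMN19}. This analysis needs the joint eigenvalue density of the perturbed matrix, the asymptotics and continuity of spherical integrals \cite{GM05,M07}, and Ma\"ida's large deviation principle for the extreme eigenvalue \cite{M07}. Piccolo's later treatment \cite{P23}, which allows several spikes, uses the determinant asymptotics of \cite{BBM22} and the finite-rank spherical integrals of \cite{GH22}. In both cases one finds the size of the determinant and the probability of positivity, and then has to show that the two exponents add. Sharper asymptotics for deep minima of a related model are obtained in \cite{ABL22}.

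\medskip\noindent
{\bf Main Results:} We prove the theorem without eigenvalue densities, spherical integrals, or any result on extreme eigenvalues. The spike affects a single entry of the Hessian. It therefore enters both the determinant and the positivity constraint through one scalar, the Schur complement $Z$ of the unspiked block. The argument has three ingredients.
\begin{itemize}
\item The Laplace transform of $Z$, weighted by the determinant of the block, is exactly an average of determinants without a spike.
\item The semicircle law and Gaussian concentration bound this average from above. The matching lower bound comes from H\"older's inequality and the Hermite recurrence, which survives the positivity constraint as an inequality.
\item Exponential tilting of $Z$ then expresses the complexity as the minimum of an explicit convex function of one variable.
\end{itemize}
These steps are carried out in Sec.~\ref{sec:det}. They give the limit at every point, as stated in \cite{SKUZ19}. This includes the threshold $t=2$, where the large deviation lower bound in \cite[Lemma~5]{BMMN19} is vacuous. They also give the bounds for the number of minima in a Borel set, which is the form of statement used in \cite{BMMN19,P23}.

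Several of the tools have a history. Benaych-Georges, Guionnet and Ma\"ida \cite{BGM12} derive large deviations of outliers from those of quadratic forms in the resolvent. Theirs is the closest idea to ours, although they need a large deviation principle in a space of functions, and control of the unperturbed extreme eigenvalues. That such quadratic forms lead to half-integer powers of determinants is well known, see \cite{FN15}. Our upper bound follows the truncation and concentration method of \cite{GZ00,BBM22}, and the tilting is that of Cram\'er and G\"artner--Ellis \cite{DZ98}. Expanding the expected \emph{signed} determinant along a row is classical; for the spiked case see \cite[Lemma~C.1]{ADD26}. What is new, to our knowledge, is to keep the determinant and the positivity constraint together in one Laplace transform, and to bound that transform from below by the recurrence.

\section{Problem Definition}\label{sec:model}

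Fix an integer $p\ge3$ and noise levels $\Delta_2,\Delta_p>0$. Let $N\ge4$, and let the signal $\sigma^*$ lie on the unit sphere $\Sph^{N-1}\subset\R^N$. Up to an additive constant, the negative log-likelihood of the spiked matrix-tensor model is $Nf$, where $f=f_2+f_p$ and
\begin{equation}\label{eq:model}
f_k(\sigma)=-\frac{(\sigma\cdot\sigma^*)^k}{k\Delta_k}
+\frac1{\sqrt{Nk\Delta_k}}\sum_{i_1,\dots,i_k=1}^N J_{i_1\dots i_k}\,\sigma_{i_1}\cdots\sigma_{i_k},
\qquad \sigma\in\Sph^{N-1},\quad k\in\{2,p\}.
\end{equation}
All the couplings $J$ are independent standard Gaussians. The covariance of $f_k$ is $(\sigma\cdot\tau)^k/(Nk\Delta_k)$, so the noise is rotation invariant and no average below depends on $\sigma^*$. We write
\[
Q(x)=\frac{x^2}{2\Delta_2}+\frac{x^p}{p\Delta_p}.
\]
In \cite{SKUZ19} the loss is first written with sums over distinct indices, but the complexity is computed from the rotation-invariant law given in Lemma~1 there, which is the law of \eqref{eq:model}. Appendix~\ref{app:diag} shows that this convention is needed for the formula to count minima.

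For a Borel set $A\subset[-1,1]\times\R^2$, let $\Min_N(A)$ be the number of local minima $\sigma$ of $f$ such that
\[
X(\sigma):=\big(\sigma\cdot\sigma^*,f_2(\sigma),f_p(\sigma)\big)\in A .
\]
The averaged number of minima $\mathcal N_N(m,\epsilon_2,\epsilon_p)$ at correlation $m$ and energies $\epsilon_2,\epsilon_p$ is the density of the measure $\E\Min_N$ given by the Kac-Rice formula. Our goal is its exponential growth rate.

For a symmetric matrix $H$ we put $\detp H=\det H$ if $H\succ0$, and $\detp H=0$ otherwise. Any product containing a factor $\detp H$ is understood to vanish unless $H\succ0$. We write $z_+=\max(z,0)$, and $H+t$ for $H+tI$. Finally, $W_n$ is an $n\times n$ symmetric matrix whose entries $(i\le j)$ are independent centered Gaussians of variance $(1+\delta_{ij})/N$. This variance does not depend on $n$, so a principal submatrix of $W_n$ of size $n-1$ has the law of $W_{n-1}$.

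\section{Landscape Characterization}\label{sec:landscape}

The reduction to a random matrix is standard \cite{ABC13,BMMN19,SKUZ19}, and we include it for completeness. Let $\grad$ and $\Hess$ denote derivatives on the sphere. The field \eqref{eq:model} is smooth and Gaussian, and by Lemma~\ref{lem:law} below the law of $(f_2,f_p,\grad f,\Hess f)$ at each point is nondegenerate. Under these conditions all critical points are almost surely nondegenerate, and the Kac-Rice formula (\cite[Ch.~12]{AT07}, \cite[Ch.~6]{AW09}) states that
\begin{equation}\label{eq:KR}
\E\Min_N(A)=\int_{\Sph^{N-1}}\E\Big[\detp\big(\Hess f(\sigma)\big)\,\mathbf 1_{X(\sigma)\in A}\,\Big|\,\grad f(\sigma)=0\Big]\,\phi_\sigma(0)\,d\sigma,
\end{equation}
where $\phi_\sigma$ is the density of $\grad f(\sigma)$. To a point $(m,\epsilon_2,\epsilon_p)$ we attach a shift and a spike strength,
\begin{equation}\label{eq:ttheta}
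t=-\frac{2\epsilon_2+p\epsilon_p}{\sqrt{Q''(1)}},\qquad
\theta=\frac{Q''(m)(1-m^2)}{\sqrt{Q''(1)}}.
\end{equation}

\begin{lemma}\label{lem:law}
Let $\sigma\cdot\sigma^*=m$. Then $f_2(\sigma)$, $f_p(\sigma)$ and $\grad f(\sigma)$ are independent, and in a suitable orthonormal basis of the tangent space
\[
f_k(\sigma)\sim\mathsf N\Big(-\frac{m^k}{k\Delta_k},\frac1{Nk\Delta_k}\Big),\qquad
\grad f(\sigma)\sim\mathsf N\Big(-Q'(m)\sqrt{1-m^2}\,e_1,\ \frac{Q'(1)}N I\Big).
\]
Given the gradient and the values $f_k(\sigma)=\epsilon_k$, the Hessian has the law of $\sqrt{Q''(1)}\,(W_{N-1}+t-\theta e_1e_1^T)$.
\end{lemma}

\begin{proof}
By rotation invariance take $\sigma=e_N$ and $\sigma^*=\sqrt{1-m^2}\,e_1+me_N$. Then $\grad f=(\partial_if)_{i<N}$ and $\Hess f=(\partial_{ij}f)_{i,j<N}-\partial_Nf$, where $\partial_Nf=2f_2+pf_p$ by homogeneity. For $i\le j<N$, the variables $f_k$, $\partial_if_k$ and $\partial_{ij}f_k$ involve only the couplings whose indices are a permutation of $(N,\dots,N)$, $(i,N,\dots,N)$ and $(i,j,N,\dots,N)$, respectively. They are therefore all independent. Counting the permutations gives the variances $1/(Nk\Delta_k)$, $1/(N\Delta_k)$ and $(1+\delta_{ij})(k-1)/(N\Delta_k)$. The means are obtained by differentiating the first term of \eqref{eq:model}.
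\end{proof}

The image of $d\sigma$ under $\sigma\mapsto\sigma\cdot\sigma^*$ is $|\Sph^{N-2}|(1-m^2)^{(N-3)/2}dm$, and Stirling's formula gives $|\Sph^{N-2}|\,(N/2\pi)^{(N-1)/2}=e^{N/2+o(N)}$. Inserting the Gaussian densities of Lemma~\ref{lem:law} in \eqref{eq:KR}, we obtain $\E\Min_N(A)=\int_A\mathcal N_N$ with
\begin{equation}\label{eq:density}
\mathcal N_N(m,\epsilon_2,\epsilon_p)=C_N\,(1-m^2)^{\frac{N-3}2}\,e^{N(S+\frac12)}\,D_N(t,\theta).
\end{equation}
Here $C_N=e^{o(N)}$ does not depend on $(m,\epsilon_2,\epsilon_p)$, and
\begin{align*}
S&=\frac12\log\frac{Q''(1)}{Q'(1)}-\frac{Q'(m)^2(1-m^2)}{2Q'(1)}
-\sum_{k\in\{2,p\}}\frac{k\Delta_k}2\Big(\epsilon_k+\frac{m^k}{k\Delta_k}\Big)^2,\\
D_N(t,\theta)&=\E\detp\big(W_{N-1}+t-\theta e_1e_1^T\big).
\end{align*}

To describe the growth of $D_N$, let $\rho(t)=\frac12(t+\sqrt{t^2-4})$ for $t\ge2$. This function increases strictly from $1$ to $\infty$ and satisfies $\rho+1/\rho=t$. For $t\ge2$ and $\theta\in\R$ define the continuous functions
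\begin{equation}\label{eq:PhiL}
\Phi(t)=\frac{t^2}4-\frac t4\sqrt{t^2-4}+\log\rho(t),\qquad
L(\theta,t)=\frac12\int_t^\infty\big(\theta-\rho(y)\big)_+\,dy .
\end{equation}
These are the functions of \cite{SKUZ19}. Indeed, $\rho(y)<\theta$ exactly when $\theta>1$ and $y<\theta+1/\theta$. So $L$ vanishes unless $\theta>1$ and $t<\theta+1/\theta$, and in that case
\[
L(\theta,t)=\frac14\int_{\theta+\frac1\theta}^t\sqrt{y^2-4}\,dy-\frac\theta2\Big(t-\theta-\frac1\theta\Big)+\frac{t^2-(\theta+\frac1\theta)^2}8 .
\]

\begin{proposition}\label{prop:det}
For all $t,\theta\in\R$,
\[
\lim_{N\to\infty}\frac1N\log D_N(t,\theta)=\Psi(t,\theta):=
\begin{cases}\Phi(t)-\frac12-L(\theta,t),&t\ge2,\\ -\infty,&t<2.\end{cases}
\]
\end{proposition}

We prove this in Sec.~\ref{sec:det}. It leads to the complexity function of \cite{SKUZ19},
\begin{equation}\label{eq:Sigma}
\tilde\Sigma(m,\epsilon_2,\epsilon_p)=S+\frac12\log(1-m^2)+\Phi(t)-L(\theta,t),
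\end{equation}
with $\tilde\Sigma=-\infty$ if $t<2$ or $|m|=1$. Part (i) of the next statement is Theorem~1 of that paper, and part (ii) is its counting form.

\begin{theorem}\label{thm:main}
Let $p\ge3$ and $\Delta_2,\Delta_p>0$.
\begin{enumerate}
\item[(i)] For every $m\in[-1,1]$ and $(\epsilon_2,\epsilon_p)\in\R^2$,
\[
\lim_{N\to\infty}\frac1N\log\mathcal N_N(m,\epsilon_2,\epsilon_p)=\tilde\Sigma(m,\epsilon_2,\epsilon_p).
\]
\item[(ii)] For every Borel set $A\subset[-1,1]\times\R^2$, with interior $A^\circ$ and closure $\bar A$,
\[
\sup_{A^\circ}\tilde\Sigma\le\liminf_{N\to\infty}\frac1N\log\E\Min_N(A)
\le\limsup_{N\to\infty}\frac1N\log\E\Min_N(A)\le\sup_{\bar A}\tilde\Sigma .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows by inserting Proposition~\ref{prop:det} in \eqref{eq:density}.

For the lower bound in (ii), let $\alpha<\sup_{A^\circ}\tilde\Sigma$. The function $\tilde\Sigma$ is continuous on the set $\{|m|<1,\ t\ge2\}$ where it is finite, so it exceeds $\alpha$ on a subset of $A$ of positive measure. On that subset $e^{-N\alpha}\mathcal N_N\to\infty$ by (i). Fatou's lemma gives $e^{-N\alpha}\E\Min_N(A)\to\infty$.

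For the upper bound, let $\alpha>\sup_{\bar A}\tilde\Sigma$ and fix a point of $\bar A$, with parameters $t,\theta$. Since $\detp$ is monotone for the order on symmetric matrices, $D_N\le D_N(t+\delta,\theta-\delta)$ near this point, for any given $\delta>0$. Also $\Psi(t+\delta,\theta-\delta)\to\Psi(t,\theta)$ as $\delta\downarrow0$. By \eqref{eq:density} and Proposition~\ref{prop:det}, the point thus has a neighborhood on which $\mathcal N_N\le e^{N\alpha}$ for all large $N$. Finitely many such neighborhoods cover $\bar A\cap\{|\epsilon|\le K\}$, where $\epsilon=(\epsilon_2,\epsilon_p)$. For the remaining region, $\detp H\le e^{\tr H}$ gives $D_N\le e^{(N-1)t-\theta+1}$. Hence $\mathcal N_N\le e^{N(C-|\epsilon|^2/C)}$ everywhere, for some constant $C$. So $\{|\epsilon|>K\}$ contributes at most $e^{N\alpha}$ when $K$ is large, and $\E\Min_N(A)=O(e^{N\alpha})$.
\end{proof}

\section{Determinant Analysis}\label{sec:det}

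In this section we prove Proposition~\ref{prop:det}. We use two textbook facts.
\begin{itemize}
\item \emph{The semicircle law} \cite[Ch.~2]{AGZ10}. Let $\mu(dx)=\frac1{2\pi}\sqrt{(4-x^2)_+}\,dx$. For Lipschitz $h$ we have $\frac1N\E\tr h(W_{N-2})\to\int h\,d\mu$. (Unbounded $h$ is allowed because $\E\tr W_{N-2}^2\le N$.) Moreover $\int(t+x)^{-1}\mu(dx)=1/\rho(t)$ for $t>2$.
\item \emph{Gaussian concentration} \cite[Thm.~5.5]{BLM13}. An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\log\E e^F\le\E F+\ell^2/2$.
\end{itemize}
For $t\ge2$, integrating $1/\rho$ and matching the behavior $\log t+o(1)$ at infinity gives
\begin{equation}\label{eq:Omega}
\Omega(t):=\int\log(t+x)\,\mu(dx)=\log\rho(t)+\frac1{2\rho(t)^2}=\Phi(t)-\frac12,
\qquad \Omega'(t)=\frac1{\rho(t)} .
\end{equation}
Both parts of the argument rest on the Schur complement formula, which for $\detp$ reads
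\begin{equation}\label{eq:schur}
\detp\begin{pmatrix}a&v^T\\ v&B\end{pmatrix}=\detp(B)\,\big(a-v^TB^{-1}v\big)_+ .
\end{equation}

\subsection{Without the Spike}

\begin{lemma}\label{lem:bulk}
For $t\in\R$ and $s\ge0$, let $B=W_{N-2}+t$ and $R_N(t,s)=\E\big[\detp(B)^{3/2}\det(B+s)^{-1/2}\big]$. Then
\[
\lim_{N\to\infty}\frac1N\log R_N(t,s)=
\begin{cases}\frac32\Omega(t)-\frac12\Omega(t+s),&t\ge2,\\ -\infty,&t<2.\end{cases}
\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} Put $\varphi(x)=\frac32\log x-\frac12\log(x+s)$ for $x>0$, and $\varphi(x)=-\infty$ for $x\le0$. The truncation $h=\max(\varphi,-K)$ is Lipschitz, and $R_N(t,s)\le\E e^{\tr h(B)}$. Write $W_{N-2}=(G+G^T)/\sqrt{2N}$, where $G$ has independent standard Gaussian entries. By the Hoffman--Wielandt inequality, $\tr h(B)$ is a Lipschitz function of $G$ with constant at most $\sqrt2\,\|h\|_{\rm Lip}$. Hence
\[
\frac1N\log R_N(t,s)\le\frac1N\E\tr h(B)+\frac{\|h\|_{\rm Lip}^2}N\ \longrightarrow\ \int h(t+x)\,\mu(dx).
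\]
As $K\to\infty$ the integral decreases to $\int\varphi(t+x)\,\mu(dx)$, which is the claimed value in both cases.

\emph{Lower bound for $t\ge2$ and $s=0$.} Let $B_n=W_n+t$ and $u_n=\E\detp B_n$, with $u_0=1$. Apply \eqref{eq:schur} to $B_{n+1}$, use $z_+\ge z$, and average over the first row. For $n\ge1$ this gives
\begin{equation}\label{eq:hermite}
u_{n+1}\ \ge\ \E\Big[\detp(B_n)\Big(t-\frac1N\tr B_n^{-1}\Big)\Big]\ \ge\ t\,u_n-\frac nN\,u_{n-1}.
\end{equation}
The second inequality holds because $\det(B_n)\tr B_n^{-1}$ is the sum of the determinants of the $n$ principal submatrices of size $n-1$, and these are positive definite whenever $B_n$ is.

For $x\in[0,1]$ let $r(x)=\frac12(t+\sqrt{t^2-4x})$. This function is positive and decreasing, and $t-x/r(x)=r(x)$. We claim that $u_{n+1}\ge r(n/N)\,u_n$ for $0\le n\le N$. For $n=0$ this says $u_1\ge t$, which follows from $z_+\ge z$. If the claim holds for $n-1$, then $u_{n-1}\le u_n/r(n/N)$, and \eqref{eq:hermite} gives it for $n$. Since $R_N(t,0)=u_{N-2}$, we conclude that
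\[
\liminf_{N\to\infty}\frac1N\log R_N(t,0)\ge\int_0^1\log r(x)\,dx=\log\rho(t)+\int_{\rho(t)}^t(t-r)\,dr=\Omega(t),
\]
where we integrated by parts using $x=r(t-r)$.

\emph{Lower bound for $t\ge2$ and $s>0$.} H\"older's inequality gives
\[
R_N(t,0)\le R_N(t,s)^{2/3}\,R_N(t+s,0)^{1/3}.
\]
The limits of $\frac1N\log R_N(t,0)$ and $\frac1N\log R_N(t+s,0)$ are now known to be $\Omega(t)$ and $\Omega(t+s)$, and the bound follows.
\end{proof}

\subsection{Adding the Spiked Row}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
By \eqref{eq:schur},
\[
D_N(t,\theta)=\E\big[\detp(B)\,Z_+\big],\qquad Z=t-\theta+w-v^TB^{-1}v,
\]
where $B=W_{N-2}+t$, $w\sim\mathsf N(0,2/N)$ and $v\sim\mathsf N(0,I/N)$ are independent. For $\lambda\ge0$ and fixed $B\succ0$ we have the Gaussian integrals $\E e^{N\lambda w}=e^{N\lambda^2}$ and $\E e^{-N\lambda v^TB^{-1}v}=\det(I+2\lambda B^{-1})^{-1/2}$. They yield the exact identity
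\begin{equation}\label{eq:laplace}
M_N(\lambda):=\E\big[\detp(B)\,e^{N\lambda Z}\big]=e^{N\lambda(t-\theta)+N\lambda^2}\,R_N(t,2\lambda).
\end{equation}
If $N\lambda\ge1$ then $z_+\le e^{N\lambda z}$ for all $z$, so
\begin{equation}\label{eq:chernoff}
D_N(t,\theta)\le M_N(\lambda)\qquad\text{for each $\lambda>0$ and all large $N$.}
\end{equation}
Together with Lemma~\ref{lem:bulk}, this settles the case $t<2$.

Now let $t\ge2$. By \eqref{eq:laplace} and Lemma~\ref{lem:bulk},
\[
\frac1N\log M_N(\lambda)\ \longrightarrow\ \Lambda(\lambda):=\lambda(t-\theta)+\lambda^2+\frac32\Omega(t)-\frac12\Omega(t+2\lambda).
\]
Since $\Omega'=1/\rho$ and $y-1/\rho(y)=\rho(y)$,
\begin{equation}\label{eq:slope}
\Lambda'(\lambda)=\rho(t+2\lambda)-\theta .
\end{equation}
Thus $\Lambda$ is strictly convex and $C^1$ on $[0,\infty)$, and has a unique minimizer $\lambda_*$ there. This minimizer satisfies $\lambda_*\Lambda'(\lambda_*)=0$, and
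\[
\Lambda(\lambda_*)=\Lambda(0)-\int_0^\infty\big(\theta-\rho(t+2\lambda)\big)_+\,d\lambda=\Omega(t)-L(\theta,t)=\Psi(t,\theta).
\]
Taking $N\to\infty$ and then $\lambda\downarrow\lambda_*$ in \eqref{eq:chernoff} proves the upper bound.

For the lower bound take $\lambda_*<a<b<c$, and put $\kappa=\Lambda'(c)>0$. For all real $z$,
\[
e^{Nbz}\le e^{Naz}+Nb\,e^{Nb\kappa}\,z_++e^{-N(c-b)\kappa}\,e^{Ncz}.
\]
Indeed, the first term suffices for $z\le0$ and the last for $z\ge\kappa$. In between, the mean value theorem gives $e^{Nbz}\le1+Nb\,e^{Nb\kappa}z$. Set $z=Z$, multiply by $\detp B$ and take expectations:
\[
M_N(b)\le M_N(a)+Nb\,e^{Nb\kappa}\,D_N(t,\theta)+e^{-N(c-b)\kappa}M_N(c).
\]
As $\Lambda'$ is positive and strictly increasing on $[a,c]$, both $\Lambda(a)$ and $\Lambda(c)-(c-b)\kappa$ are smaller than $\Lambda(b)$. The first and last terms on the right are therefore $o(M_N(b))$, and
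\[
\liminf_{N\to\infty}\frac1N\log D_N(t,\theta)\ge\Lambda(b)-b\Lambda'(c).
\]
As $c\downarrow\lambda_*$ the right side tends to $\Lambda(\lambda_*)-\lambda_*\Lambda'(\lambda_*)=\Psi(t,\theta)$.
\end{proof}

\section{Discussion}

We derived the annealed complexity from the Kac-Rice formula, the semicircle law and Gaussian concentration. The three cases in the formula of \cite{SKUZ19} can be read from the proof. When $t<2$, positivity of the unspiked block already has a superexponential cost. When $t\ge2$ and $\theta\le\rho(t)$, Eq.~\eqref{eq:slope} gives $\lambda_*=0$, and the spike costs nothing at the exponential scale. This case includes the negative values of $\theta$ that can occur for odd $p$. When $\theta>\rho(t)$, one has to tilt the first row until $t+2\lambda_*$ equals $\theta+1/\theta$, the familiar position of the outlier, and $L$ is the cost of doing so.

Proposition~\ref{prop:det} does not refer to the model. It applies equally to the pure spiked tensor model of \cite{BMMN19}, whose Hessian has the same form. Like the original theorem, our result concerns the expected number of minima, and gives only an upper bound on their typical number.

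\appendix

\section{Repeated Indices}\label{app:diag}

This appendix is not used in the proof. It explains why the theorem has to be read for the rotation-invariant field. Let $\hat f_k$ be \eqref{eq:model} with every monomial containing a repeated variable deleted. We show that Theorem~\ref{thm:main}(ii) can fail for $\hat f=\hat f_2+\hat f_p$, whatever the signal.

Take $p=5$, $\Delta_2=1$ and $\Delta_5=1/9$, so that $Q''(1)=37$. Then $\hat f_2(\sigma)=-\frac12\sigma^TY\sigma$, where $Y$ is symmetric with zero diagonal and independent entries $Y_{ij}\sim\mathsf N(\sigma^*_i\sigma^*_j,1/N)$ for $i<j$. Let $\sigma^0=(e_1+e_2)/\sqrt2$. Obtain $Y^0$ from $Y$ by setting the entries $(1,2)$ and $(2,1)$ to $5$, and the rest of the first two rows and columns to $0$. Consider the following three independent events, for large $N$.
\begin{enumerate}
\item[(a)] $|\hat f_5(\sigma)|\le C|\sigma-\sigma^0|^3$ on the sphere. Each monomial of $\hat f_5$ has at least three factors vanishing at $\sigma^0$, so by Taylor's formula it suffices to bound the norm of the associated symmetric $5$-linear form. On fixed unit vectors this form is Gaussian with mean $O(1)$ and variance $O(1/N)$. A union bound over a net of size $e^{O(N)}$ shows that (a) has probability at least $1/2$, for a constant $C\ge1$ independent of $N$.
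\item[(b)] The block $(Y_{ij})_{i,j\ge3}$ has operator norm at most $4$. Its mean has norm at most $1$ and the norm of its centered part tends to $2$ \cite[Ch.~2]{AGZ10}, so the probability of (b) tends to $1$.
\item[(c)] $\|Y-Y^0\|\le\eta$, where $\eta=\delta^2/16$ and $\delta=1/(16C)$. It suffices that $|Y_{12}-5|\le\eta/2$ and that $|Y_{ij}|\le\eta/(4\sqrt N)$ for $i\le2<j$. The first condition has probability $e^{-O(N)}$. Each of the other $2N-4$ has probability at least $c_\eta e^{-N(\sigma_i^*\sigma_j^*)^2/2}$, with $c_\eta>0$. So (c) has probability $e^{-O(N)}$.
\end{enumerate}
Suppose all three hold. Then $\sigma^0$ is an eigenvector of $Y^0$ with eigenvalue $5$, and all other eigenvalues are at most $4$. For $\sigma\in\Sph^{N-1}$ with $|\sigma-\sigma^0|=\delta$ it follows that
\[
\hat f(\sigma)-\hat f(\sigma^0)\ge\tfrac12\big(1-(\sigma\cdot\sigma^0)^2\big)-\eta-C\delta^3\ge\frac{\delta^2}4-\frac{\delta^2}8>0 .
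\]
Hence $\hat f$ has a local minimum within distance $\delta$ of $\sigma^0$. At this minimum $t\le(5+\eta+5C\delta^3)/\sqrt{37}<1$. The expected number of local minima of $\hat f$ in the closed set $\{t\le1\}$ is therefore at least $e^{-O(N)}$, whereas $\tilde\Sigma=-\infty$ on that set.

\end{document}
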